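# One Reward and One Radius: Sharp Limits for Stationary Policies in Target-Oriented Soft-Robust Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In inverse reinforcement learning (IRL), an agent may be unsure of both the reward function and its own transition kernel. Target-oriented soft-robust IRL (SRIRL) imposes a target on a mean–CVaR performance and minimizes the violation of the Bellman flow constraints under other kernels. We ask how far this can be strengthened to a guarantee on the actual return: performance at least $\tau-k\|\boldsymbol p-\hat{\boldsymbol p}\|_\infty$ under every kernel $\boldsymbol p$ with a prescribed support. Fix any empirical reward posterior and any polytope of feature margins, and suppose that one such guarantee is attainable. Apart from boundary cases, we determine which guarantees can then be met by an efficiently computed stationary policy. They are the guarantees delivered by an ordinary robust Markov decision process with one reward and one radius. Beyond this frontier the task is NP-hard, even for a deterministic empirical kernel and a fixed discount factor sufficiently close to one. The same frontier gives, unconditionally, the worst-case loss from restricting to stationary policies. When no reward sample rates any state-action pair above the expert, the posterior mean approximates the optimal worst-case regret within the factor $\omega+(1-\omega)/\varepsilon$, where $\omega$ weights the mean and $\varepsilon$ is the CVaR level. Unless P = NP, this factor is optimal. It remains optimal for history-dependent policies if the number of features, the number of samples and the horizon may grow.

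## 1 Introduction

Bayesian inverse reinforcement learning (IRL) turns expert demonstrations into a posterior over reward functions. When the transition kernel is known, a linear program optimizes any weighted average of the mean and the conditional value-at-risk (CVaR) of the agent's margin over the expert. This is the BROIL model of Brown et al. (2020). When the reward is known and the kernel lies in a rectangular ball of known radius, robust dynamic programming optimizes the worst-case return (Iyengar, 2005; Nilim & El Ghaoui, 2005).

Target-oriented soft-robust IRL (SRIRL) (Anonymous, n.d.) aims to spare the user both choices that a robust Markov decision process (MDP) demands. It keeps the whole posterior in place of one reward, and it asks for a target in place of a radius. The result is a convex program whose solution is a stationary policy. However, the program controls the violation of the Bellman flow constraints, whereas the user experiences the return. Applied to the return, robust satisficing (Long et al., 2023) would require performance at least $\tau-k\|\boldsymbol p-\hat{\boldsymbol p}\|_\infty$ under each possible kernel $\boldsymbol p$. We call such a policy $(\tau,k)$-*satisficing*, with *target* $\tau$ and *fragility* $k$.

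Could a better model or a better algorithm deliver this guarantee, at least approximately? Suppose that a $(\tau,k)$-satisficing policy exists and that we would settle for a stationary $(\tau',k')$-satisficing one. We show that, in the worst case, nothing improves on making the two choices that SRIRL set out to avoid.

Our contributions are the following.

(*i*) For every fixed empirical posterior and every fixed polytope of feature margins, we give an explicit frontier in $(\tau,k,\tau',k')$. On one side, a robust MDP with one reward and one radius solves the problem. On the other side, the problem is NP-hard even if the promised policy is stationary. If the promised policy remembers the previous state, a stationary solution may not exist at all.

(*ii*) We identify the targets for which fragility zero can be attainable while finding a stationary policy of fragility $c/(1-\gamma)$ is NP-hard, for a constant $c>0$ and every discount factor $\gamma$ near one. For deterministic empirical kernels, SRIRL and BROIL both match this bound up to a constant.

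(*iii*) We compute the frontier in three cases. One of them gives the optimal additive error $(1-1/K)/(1-\gamma)$, as $\gamma\to1$, for stationary policies in rectangular robust MDPs with $K$ cost functions in $[0,1]$. The closest earlier result we know, by Kitamura et al. (2026), proves hardness for an additive error below $1/2$.

(*iv*) For nonnegative regrets, we show that the approximation factor achieved by the posterior mean is optimal even among history-dependent policies, when the posterior and the horizon are part of the input.

All our lower bounds prescribe the possible next states of each state-action pair, as the SRIRL paper does in its Appendix F.3 and in both of its control experiments. They do not cover the case in which every transition is possible.

Section 2 sets up the problem. Section 3 states the frontier, Section 4 evaluates it in examples, and Section 5 treats history-dependent policies. Section 6 concludes. Related work is discussed in Appendix A, and all proofs are in Appendix B.

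**Notation.** Vectors are boldface, $\mathbf e$ is the all-ones vector, $\mathbf e_i$ is a standard basis vector, and $[n]=\{1,\dots,n\}$. An unmarked norm is Euclidean. All numerical data and parameters are rational.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP has states $[S]$, actions $[A]$, a discount factor $\gamma\in(0,1)$, and a strictly positive initial distribution $\boldsymbol d$. Each state-action pair comes with a list of possible next states. The set $\mathcal P$ consists of all kernels supported on these lists, and it contains the empirical kernel $\hat{\boldsymbol p}$. We write
$$\mathcal P(r)=\{\boldsymbol p\in\mathcal P:\|\boldsymbol p-\hat{\boldsymbol p}\|_\infty\le r\},$$
so that $\mathcal P(1)=\mathcal P$. Nature chooses one kernel for the whole run. Policies may be randomized and history-dependent. A *stationary* policy may be randomized but depends only on the current state. An algorithm is *efficient* if its running time is polynomial in the input length and $1/(1-\gamma)$.

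### 2.2 Linear Reward Functions

Rewards are $\boldsymbol F\boldsymbol w$, where $\boldsymbol w\in\mathbb R^K$ and the feature matrix $\boldsymbol F$ has rows $\boldsymbol f_{s,a}$. The expert's feature count $\boldsymbol f_{\rm E}$ is given. We call $\boldsymbol x_{s,a}=\boldsymbol f_{s,a}/(1-\gamma)-\boldsymbol f_{\rm E}$ the *label* of $(s,a)$. Any labels can be realized by a suitable $\boldsymbol F$. If $\boldsymbol u(\pi,\boldsymbol p)$ is the discounted occupancy measure, the feature margin over the expert is
$$
\boldsymbol x(\pi,\boldsymbol p)=\boldsymbol F^\top\boldsymbol u(\pi,\boldsymbol p)-\boldsymbol f_{\rm E}=\mathbb E\Big[\sum_{t\ge0}(1-\gamma)\gamma^t\,\boldsymbol x_{s_t,a_t}\Big]. \tag{1}
$$
We call $(1-\gamma)\gamma^t$ the *weight* of step $t$. The weights sum to one, so a polytope that contains all labels also contains all margins.

We use the following standard result (Iyengar, 2005; Nilim & El Ghaoui, 2005; Wiesemann et al., 2013).

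**Fact 1** *For any $\boldsymbol w$ and $r$, the maximum over all policies in*
$$
\max_\pi\ \min_{\boldsymbol p\in\mathcal P(r)}\ \boldsymbol w^\top\boldsymbol x(\pi,\boldsymbol p) \tag{2}
$$
*is attained by a deterministic stationary policy. For any fixed $\delta>0$, robust value iteration efficiently finds a deterministic stationary policy within $\delta$ of this maximum.*

### 2.3 Risk Measures

Let $\mathbb P$ be the empirical distribution of samples $\boldsymbol w_1,\dots,\boldsymbol w_N$, with mean $\bar{\boldsymbol w}$. For $\omega\in[0,1]$ and $\varepsilon\in(0,1)$, the soft-robust performance of a margin is
$$
\rho(\boldsymbol x)=\omega\,\mathbb E_{\mathbb P}[\tilde{\boldsymbol w}^\top\boldsymbol x]+(1-\omega)\,\mathbb P\text{-CVaR}_\varepsilon[\tilde{\boldsymbol w}^\top\boldsymbol x],
$$
where CVaR averages the lowest $\varepsilon$-fraction of outcomes. Put $\Lambda=\omega+(1-\omega)/\varepsilon$. The dual form of CVaR gives
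$$
\rho(\boldsymbol x)=\min_{\boldsymbol w\in\mathcal W}\boldsymbol w^\top\boldsymbol x,\qquad
\mathcal W=\Big\{\frac1N\sum_{i}q_i\boldsymbol w_i:\ \omega\le q_i\le\Lambda,\ \frac1N\sum_iq_i=1\Big\}. \tag{3}
$$
Thus $\rho$ is concave and $L$-Lipschitz, where $L=\max_{\boldsymbol w\in\mathcal W}\|\boldsymbol w\|$.

### 2.4 Target-Oriented Soft-Robust Inverse Reinforcement Learning

With the $L_\infty$-norm and positive weights $\boldsymbol\phi$, SRIRL is the program
$$
\begin{aligned}
\min_{\boldsymbol u,\boldsymbol\kappa\ge\boldsymbol 0}\quad&\boldsymbol\phi^\top\boldsymbol\kappa\\
\text{s.t.}\quad&\Big|\sum_au_{s,a}-\gamma\sum_{s',a}p_{s',a,s}u_{s',a}-d_s\Big|\le\kappa_s\|\boldsymbol p-\hat{\boldsymbol p}\|_\infty\quad\forall\boldsymbol p\in\mathcal P,\ s\in[S],\\
&\rho(\boldsymbol F^\top\boldsymbol u-\boldsymbol f_{\rm E})\ge\tau .
\end{aligned} \tag{4}
$$
Its output is the stationary policy $\pi_{s,a}\propto u_{s,a}$. Taking $\boldsymbol p=\hat{\boldsymbol p}$ shows that $\boldsymbol u=\boldsymbol u(\pi,\hat{\boldsymbol p})$. The last constraint therefore describes the policy's performance under the empirical kernel. To describe it under every kernel, we say that $\pi$ is **$(\tau,k)$-satisficing** if
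$$
\rho(\boldsymbol x(\pi,\boldsymbol p))\ \ge\ \tau-k\|\boldsymbol p-\hat{\boldsymbol p}\|_\infty\qquad\forall\boldsymbol p\in\mathcal P. \tag{5}
$$

## 3 The Frontier of Return Guarantees

In this section and the next, we fix $\mathbb P$, $\omega$, $\varepsilon$ and a polytope $\mathcal X\subset\mathbb R^K$. An *instance* is an MDP whose labels lie in $\mathcal X$. Let $D$ be the diameter of $\mathcal X$, and let $\rho_{\min}$ and $\rho_{\max}$ be the extreme values of $\rho$ on $\mathcal X$.

Consider a desired guarantee $(\tau',k')$ with $\tau'>\rho_{\min}$, since every policy meets lower targets. Define
$$
\mathcal B=\{\boldsymbol y\in\mathcal X:\rho(\boldsymbol y)<\tau'\},\qquad
\Psi(\tau')=\sup_{\boldsymbol x\in\operatorname{conv}\mathcal B}\rho(\boldsymbol x).
$$
In words, $\Psi(\tau')$ is the best performance obtainable by averaging margins that each miss the target. The reward and the radius of our title are
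$$
\boldsymbol w^\star\in\arg\min_{\boldsymbol w\in\mathcal W}\ \sup_{\boldsymbol y\in\mathcal B}\boldsymbol w^\top\boldsymbol y,
\qquad
r^\star=\min\Big\{1,\frac{\tau'-\rho_{\min}}{k'}\Big\},
$$
with $r^\star=1$ if $k'=0$. Neither depends on the instance.

**Theorem 1** *Fix $\tau<\rho_{\max}$, $\tau'>\rho_{\min}$ and $k,k'\ge0$.*

*(i) Suppose that $\tau-kr^\star>\Psi(\tau')$. On every instance that has a $(\tau,k)$-satisficing policy, robust value iteration for (2) with $(\boldsymbol w,r)=(\boldsymbol w^\star,r^\star)$ efficiently finds a deterministic stationary $(\tau',k')$-satisficing policy.*

*(ii) Suppose that $\tau-kr^\star<\Psi(\tau')$. There is a discount factor $\gamma$, depending only on the fixed data, such that the following hold for instances with this discount factor, a deterministic $\hat{\boldsymbol p}$, and at most $\max\{3,K+1\}$ actions.*

- *(a) Given an instance that has a stationary $(\tau,k)$-satisficing policy, it is NP-hard to find a stationary $(\tau',k')$-satisficing policy.*
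- *(b) Some instance has a $(\tau,k)$-satisficing policy that depends only on the current and previous states, but has no stationary $(\tau',k')$-satisficing policy.*

The frontier $\tau=\Psi(\tau')+kr^\star$ separates two costs. Risk aversion toward the reward raises the required target from $\tau'$ to $\Psi(\tau')$. Serving all radii at once raises it by a further $kr^\star$. Part (ii) applies to every method that outputs a stationary policy, including any variant of (4) with a different objective or additional constraints.

The lower bound rests on a small component, a *cell*, through which the agent must carry one bit. A stationary policy can do so reliably only if it encodes a satisfying assignment of a given formula. Otherwise some entry to the cell corrupts the bit with probability at least $1/2$, and nature can send the agent through that entry repeatedly. We use such bits in two ways. They record which of several individually bad margins the agent drew in order to diversify across reward samples, and they record whether nature has revealed a large deviation. Losing the first kind of information accounts for $\Psi(\tau')$, and losing the second accounts for $kr^\star$.

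When the first cost alone is prohibitive, we obtain the optimal dependence on the horizon.

**Theorem 2** *(i) Fix $\tau'>\rho_{\min}$ and $\tau<\Psi(\tau')$. There are $c>0$ and $\gamma_0<1$ such that, for every $\gamma\in[\gamma_0,1)$, statements (a) and (b) of Theorem 1 hold with $k=0$ and $k'=c/(1-\gamma)$, again for a deterministic $\hat{\boldsymbol p}$.*

*(ii) If $\hat{\boldsymbol p}$ is deterministic, every policy with $\rho(\boldsymbol x(\pi,\hat{\boldsymbol p}))\ge\tau$ is $(\tau,LD/(1-\gamma))$-satisficing. Whenever such a policy exists, this applies to the outputs of SRIRL and BROIL.*

Suppose that $\tau'\le\tau<\Psi(\tau')$ and that empirical kernels are deterministic. Then the worst-case fragility of SRIRL is optimal up to a constant among efficient methods with stationary output, unless P = NP. The same is true of BROIL, which ignores kernel ambiguity.

## 4 Explicit Frontiers

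### 4.1 A Single Reward

Target orientation has a cost even without reward risk.

**Proposition 1** *Suppose that $N=1$ or $\omega=1$. Then $\Psi(\tau')=\tau'$ for $\tau'\in(\rho_{\min},\rho_{\max}]$. If $\rho_{\min}<\tau'<\tau<\rho_{\max}$ and $k>\tau-\tau'$, then Theorem 1(i) applies when $k'$ is above*
$$
k\cdot\frac{\tau'-\rho_{\min}}{\tau-\tau'},
$$
*and Theorem 1(ii) applies when $k'$ is below this value.*

For example, let performance range over $[0,1]$, and suppose that $(0.9,\,0.1)$ is attainable. At the target $0.89$, the threshold fragility is $8.9$. At the target $0.9$ itself, Theorem 1 makes every fixed fragility NP-hard to achieve.

### 4.2 A Feature of Unknown Sign

With two opposed samples, no nontrivial guarantee is tractable.

**Proposition 2** *Let $K=1$, $N=2$, $w_1=1$, $w_2=-1$, $\mathcal X=[-1,1]$, $\omega<1$ and $\varepsilon\le1/2$. Then $\Psi(\tau')=\rho_{\max}$ for all $\tau'>\rho_{\min}$. Hence Theorem 1(ii) applies to all $\tau<\rho_{\max}$, $\tau'>\rho_{\min}$ and $k,k'\ge0$.*

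### 4.3 Nonnegative Regrets

Suppose that no sample rates any state-action pair above the expert. Then $-\rho$ is a nonnegative regret, and approximation factors are meaningful.

**Proposition 3** *If $\boldsymbol w_i^\top\boldsymbol x\le0$ for all $i\in[N]$ and $\boldsymbol x\in\mathcal X$, then $\Psi(\tau')\le\tau'/\Lambda$ for all $\tau'>\rho_{\min}$. Equality holds for $N=K\ge1/\varepsilon$, $\boldsymbol w_i=\mathbf e_i$, $\mathcal X=[-1,0]^K$ and $\tau'\in(-\Lambda/K,0]$.*

Taking $k=k'=0$, the best factor that an efficient method with stationary output can guarantee for all such posteriors is $\Lambda$, unless P = NP. A posterior with $\lceil1/\varepsilon\rceil$ samples already forces this factor. The case $\omega=0$, $\varepsilon=1/K$ gives a statement about robust MDPs with several costs.

**Corollary 1** *Fix $K\ge2$ and $\delta\in(0,1-1/K)$. Consider minimizing, over stationary policies, the largest expected discounted cost over $\boldsymbol p\in\mathcal P$ and $K$ cost functions with values in $[0,1]$. For every $\gamma$ sufficiently close to one, finding a policy with additive error at most $(1-1/K-\delta)/(1-\gamma)$ is NP-hard. A robust optimal policy for the average of the $K$ costs has additive error at most $(1-1/K)/(1-\gamma)$.*

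## 5 History-Dependent Policies

The instances behind Theorem 1 become easy if the agent remembers its previous state. When the posterior is part of the input, however, no amount of memory improves the factor $\Lambda$. We allow any representation of the output policy from which the distribution of its first action can be computed in polynomial time.

**Theorem 3** *Fix $\omega\in[0,1)$ and $\varepsilon\in(0,1)$. Let the input be an MDP and samples such that $\boldsymbol w_i^\top\boldsymbol x_{s,a}\le0$ for all $i,s,a$, and such that a stationary $(-1,0)$-satisficing policy exists. Here $K$, $N$ and $\gamma$ are part of the input.*

*(i) For every fixed $\alpha>\Lambda$, robust value iteration with $(\boldsymbol w,r)=(\bar{\boldsymbol w},1)$ efficiently finds a $(-\alpha,0)$-satisficing policy.*

*(ii) For every fixed $\alpha\in[1,\Lambda)$ and $k'\ge0$, no efficient algorithm always finds a $(-\alpha,k')$-satisficing policy, even a history-dependent one, unless P = NP. This holds for deterministic $\hat{\boldsymbol p}$.*

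## 6 Conclusion

For prescribed supports and a fixed posterior, we have determined how far SRIRL can be turned into a guarantee on the return of a stationary policy. In the worst case, the limit is set by a robust MDP with one reward and one radius, both computationally and in terms of what stationary policies can express. For nonnegative regrets and growing posteriors, the posterior mean gives the optimal factor among all policies. We have not settled the boundary cases $\tau-kr^\star=\Psi(\tau')$ and $\tau=\rho_{\max}$. The frontiers for unrestricted supports and for a discount factor prescribed in advance are also not determined here.

## References

H. Aissi, C. Bazgan, and D. Vanderpooten. Min–max and min–max regret versions of combinatorial optimization problems: A survey. *European Journal of Operational Research*, 2009.

Anonymous. Target-oriented soft-robust inverse reinforcement learning. Manuscript, n.d.

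S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.

R. Beigel, M. Kummer, and F. Stephan. Approximable sets. *Information and Computation*, 1995.

D. S. Brown, S. Niekum, and M. Petrik. Bayesian robust optimization for imitation learning. *NeurIPS*, 2020.

K. Chatterjee, L. Doyen, T. A. Henzinger, and J.-F. Raskin. Generalized mean-payoff and energy games. *FSTTCS*, 2010.

K. Chatterjee, M. Randour, and J.-F. Raskin. Strategy synthesis for multi-dimensional quantitative objectives. *Acta Informatica*, 2014.

K. Engelen, S. Junges, G. A. Pérez, and M. Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

M. Goerigk and M. Hughes. Representative scenario construction and preprocessing for robust combinatorial optimization problems. *Optimization Letters*, 2019.

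G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.

T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.

M. L. Littman. Memoryless policies: Theoretical limitations and practical results. *Simulation of Adaptive Behavior*, 1994.

E. A. Lobo, M. Ghavamzadeh, and M. Petrik. Soft-robust algorithms for batch reinforcement learning. arXiv:2011.14495, 2020.

D. Z. Long, M. Sim, and M. Zhou. Robust satisficing. *Operations Research*, 2023.

A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.

M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 1995.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

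H. Ruan, S. Zhou, Z. Chen, and C. P. Ho. Robust satisficing MDPs. *ICML*, 2023.

M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.

## A Related Work

Soft-robust objectives have been applied to reward uncertainty by Brown et al. (2020), where the problem is a linear program, and to a distribution over kernels by Lobo et al. (2020), where it is NP-hard. Robust satisficing is due to Long et al. (2023), and (5) applies their criterion to the soft-robust return. Ruan et al. (2023) apply it to the flow constraints of an MDP, and SRIRL combines that approach with BROIL. Our results concern the return criterion and do not conflict with the tractability of (4).

For robust MDPs with one reward, Wiesemann et al. (2013) prove hardness under non-rectangular ambiguity. Suilen & Pérez (2026) classify the rectangular and non-rectangular cases. Their polynomial-time algorithm for the $(s,a)$-rectangular case can replace value iteration in Fact 1, which removes the dependence on $1/(1-\gamma)$. Engelen et al. (2026) prove hardness for regret against the best policy under each kernel, a different benchmark from a fixed expert.

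The closest lower bound is Proposition 3.7 of Kitamura et al. (2026). For every fixed $\gamma$, rectangular kernels and finitely many costs in $[0,1]$, it shows that finding a stationary policy with additive error below $\gamma^2/(2(2-\gamma))$ is NP-hard. Corollary 1 needs $\gamma$ close to one, but it reaches the optimal constant at the scale $1/(1-\gamma)$, for each fixed number of costs. We know of no earlier threshold for each posterior, or for the trade-off between target and fragility.

Several of our tools are borrowed. Encoding an assignment in a memoryless policy goes back at least to Littman (1994), and clause–literal gadgets are standard in multi-objective games (Chatterjee et al., 2010). Chatterjee et al. (2014) show that randomization cannot replace memory in such games. Theorem 1(ii)(b) gives the sharp extent of that loss in our setting. Replacing many scenarios by their average or by an optimized representative is a familiar approximation device (Aissi et al., 2009; Goerigk & Hughes, 2019), and our upper bounds are versions of it. The proof of Theorem 3 uses partition systems in the manner of Feige (1998), and the pruning argument for membership-comparable sets (Beigel et al., 1995; Ogihara, 1995).

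## B Additional Theoretical Results and Proofs

### B.1 The Upper Bound

*Proof of Theorem 1(i)* The set $\mathcal B$ is the union of the sets $\{\boldsymbol y\in\mathcal X:\boldsymbol w^\top\boldsymbol y<\tau'\}$ over the vertices $\boldsymbol w$ of $\mathcal W$. Its closed convex hull $\mathcal C$ is therefore a nonempty rational polytope, and $\boldsymbol w^\star$ can be taken rational. By (3) and the minimax theorem,
$$
\Psi(\tau')=\max_{\boldsymbol x\in\mathcal C}\min_{\boldsymbol w\in\mathcal W}\boldsymbol w^\top\boldsymbol x=\max_{\boldsymbol x\in\mathcal C}\boldsymbol w^{\star\top}\boldsymbol x .
$$
If $\pi$ is $(\tau,k)$-satisficing, then for all $\boldsymbol p\in\mathcal P(r^\star)$,
$$
\boldsymbol w^{\star\top}\boldsymbol x(\pi,\boldsymbol p)\ge\rho(\boldsymbol x(\pi,\boldsymbol p))\ge\tau-kr^\star .
$$
Apply Fact 1 with $0<\delta<\tau-kr^\star-\Psi(\tau')$. The resulting policy $\pi'$ has $\boldsymbol w^{\star\top}\boldsymbol x(\pi',\boldsymbol p)>\Psi(\tau')$ on $\mathcal P(r^\star)$. Its margin therefore lies outside $\mathcal B$, and its performance is at least $\tau'$.

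If $\boldsymbol p\notin\mathcal P(r^\star)$, then $r^\star<1$ and $\tau'-k'\|\boldsymbol p-\hat{\boldsymbol p}\|_\infty<\rho_{\min}$, so the required inequality holds automatically. $\square$

### B.2 Selectors, Cells and Mixers

In our constructions, a transition has a single possible next state unless we say otherwise. States with too few actions receive identical copies of an existing action. When we specify a kernel, we treat these copies alike. A label assigned to a state is assigned to all its actions.

A **selector** is a state with one action and a list of *options*. Its possible next states are itself and its options, and under $\hat{\boldsymbol p}$ it stays in place. Nature *selects an option at rate $r$* by moving probability $r$ from the self-loop to that option. This changes the row by $r$ in the $L_\infty$-norm, and the expected stay at the selector is then $1/r$ steps.

Write $\boldsymbol x^s(\pi,\boldsymbol p)$ for the margin (1) when the run starts at $s$. An instance *starts at $s$ with noise $\eta$* if $\boldsymbol d=(1-\eta)\mathbf e_s+\eta\,\mathbf e/S$. For labels in $\mathcal X$, this gives $\|\boldsymbol x-\boldsymbol x^s\|\le D\eta$. If the run from $s$ is absorbed at time $T$ in a state labelled $\boldsymbol y$, then
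$$
\|\boldsymbol x^s-\boldsymbol y\|\le D\,\mathbb E[1-\gamma^T]\le D(1-\gamma)\,\mathbb E[T]. \tag{6}
$$
Also, for a positive integer $l$ with $l(1-\gamma)\le1$, we have $1-\gamma^l\ge1-e^{-l(1-\gamma)}\ge l(1-\gamma)/2$. Hence
$$
\sum_{i\ge0}\gamma^{il}\le\frac{2}{l(1-\gamma)}. \tag{7}
$$

Fix a 3-CNF formula $\Phi$. A **cell** has one state for each variable, each clause and each literal of $\Phi$. It is attached to two outside states, *exit 0* and *exit 1*.

- The variable states are its *0-entries*. At each, the agent moves to one of the variable's two literals.
- The clause states are its *1-entries*. At each, the agent moves to one of the clause's literals.
- At a literal state, the agent moves to exit 0 or exit 1.

Under a stationary policy, an $i$-entry *leaks* if it leads to exit $1-i$ with probability at least $1/2$. A cell leaks if one of its entries does.

**Lemma 1** *(i) Some policy depending on the current and previous states sends every $i$-entry to exit $i$, for $i=0,1$. If $\Phi$ is satisfiable, some stationary policy does so.*

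*(ii) From a stationary policy under which a cell does not leak, a satisfying assignment of $\Phi$ can be computed in polynomial time.*

*Proof of Lemma 1* (i) At a literal state, the previous state reveals the type of entry, which gives the first claim. Given a satisfying assignment, move from each variable to its false literal and from each clause to a true literal. Take exit 0 at false literals and exit 1 at true ones.

(ii) Let $a_\ell$ be the probability of taking exit 1 at literal $\ell$. Since no 0-entry leaks, each variable has a literal with $a_\ell<1/2$. Choose one such literal per variable and declare it false. Since no 1-entry leaks, each clause has a literal with $a_\ell>1/2$. That literal was not chosen, so it is true. $\square$

Now let $\boldsymbol b=\sum_{j\in[n]}\lambda_j\boldsymbol y_j$ be a convex combination of points of $\mathcal X$. The corresponding **mixer** has a root $o$, selectors $o_1,\dots,o_n$, and one cell for each pair $i<j$.

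- At $o$, action $j$ has label $\boldsymbol y_j$ and leads to $o_j$.
- The cell of the pair $i<j$ has $o_i$ as exit 0 and $o_j$ as exit 1. Its 0-entries are options of $o_i$, and its 1-entries are options of $o_j$.
- The selector $o_j$, all its options, and all literal actions leading to $o_j$ have label $\boldsymbol y_j$.

A policy is **faithful** if it sends every $i$-entry of every cell to exit $i$, and takes action $j$ at $o$ with probability $\lambda_j$ regardless of the history.

**Lemma 2** *(i) A faithful policy that takes action $j$ at $o$ sees only the label $\boldsymbol y_j$ from then on. In particular, $\boldsymbol x^o(\pi,\boldsymbol p)=\boldsymbol b$ for all $\boldsymbol p\in\mathcal P$.*

*(ii) Suppose that every cell of the mixer leaks under a stationary policy, and let $r\in(0,1]$. By selections at rate $r$, nature can make the run from $o$ be absorbed at one fixed selector $o_j$ in expected time at most $6n/r$.*

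*Proof of Lemma 2* (i) From $o_j$, the run either stays or moves to an option of $o_j$. In the latter case a faithful policy returns it to $o_j$, and all labels on the way are $\boldsymbol y_j$.

(ii) For each pair $\{i,j\}$, choose a leaking entry of its cell. Orient the pair from $i$ to $j$ if this entry is an option of $o_i$. This defines a tournament on $[n]$. Every tournament has a directed Hamiltonian path (Rédei's theorem), say $j_1\to\dots\to j_n$.

For $t<n$, nature selects at $o_{j_t}$ the chosen entry of the pair $\{j_t,j_{t+1}\}$. It leaves $o_{j_n}$ absorbing. An attempt from $o_{j_t}$ takes $1/r+2\le3/r$ steps in expectation. It reaches $o_{j_{t+1}}$ with probability at least $1/2$ and otherwise returns to $o_{j_t}$. The expected absorption time is thus at most $1+6(n-1)/r\le6n/r$. $\square$

### B.3 The Lower Bounds for Stationary Policies

*Proof of Theorem 1(ii)*

**Step 1: constants.** Since $r^\star>0$, we can choose $0<r_1<r_2<r^\star$ with $\tau-kr_1<\Psi(\tau')$. The definition of $r^\star$ gives $\rho_{\min}<\tau'-k'r_2$. Hence there are $\boldsymbol g,\boldsymbol z,\boldsymbol y_1,\dots,\boldsymbol y_n\in\mathcal X$ and a convex combination $\boldsymbol b=\sum_j\lambda_j\boldsymbol y_j$ with
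$$
\rho(\boldsymbol g)>\tau,\qquad
\rho(\boldsymbol b)>\tau-kr_1,\qquad
\max_j\rho(\boldsymbol y_j)<\tau',\qquad
\rho(\boldsymbol z)<\tau'-k'r_2 . \tag{8}
$$
Carathéodory's theorem allows $n\le K+1$. The inequalities are strict, so all these data can be taken rational.

Let $m\ge1/r_2$ be a large integer, and put
$$
\gamma=1-m^{-4},\qquad \zeta=\exp\big(-m(r_2-r_1)^2/2\big).
$$
No error bound below depends on $\Phi$, so $m$ will be a constant.

**Step 2: the instance.** The instance starts with noise $1/m$ at a selector $h$. It contains the mixer for $\boldsymbol b$, one further cell called the *main cell*, and three more selectors $h_0,h_1,h_2$.

- The first option of $h$ begins a *long path* of $m^3$ states that leads to $h_0$. The options of $h_0$ are the 0-entries of the main cell.
- The second option of $h$ begins a *gate*. Passing the gate leads to $h_1$, and failing it leads to an absorbing *sink*. The options of $h_1$ are the 1-entries of the main cell.
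- Exit 0 of the main cell begins a *penalty path* of $m^2$ states that leads back to $h$.
- Exit 1 of the main cell is $h_2$. Its options are $h$ and the root $o$ of the mixer.

The penalty path has label $\boldsymbol z$. Everything else outside the mixer has label $\boldsymbol g$.

The gate has states $(t,i)$ for $0\le i\le t\le m$ and begins at $(0,0)$. For $t<m$, the kernel $\hat{\boldsymbol p}$ moves $(t,i)$ to $(t+1,i)$, and a *slip* to $(t+1,i+1)$ is also possible. The state $(m,i)$ passes if $i\ge m(r_1+r_2)/2$ and fails otherwise.

Under any $\boldsymbol p\in\mathcal P(r_1)$, the number of slips is stochastically dominated by a binomial variable with parameters $(m,r_1)$. By Hoeffding's inequality, the gate is then passed with probability at most $\zeta$. If all slip probabilities equal $r_2$, the same inequality shows that the gate is failed with probability at most $\zeta$.

The instance has $O(|\Phi|)$ states, $\max\{3,n\}$ actions and a deterministic $\hat{\boldsymbol p}$.

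**Step 3: every faithful policy is $(\tau,k)$-satisficing.** Fix a faithful policy and any $\boldsymbol p\in\mathcal P$, and consider a run from $h$. The penalty path is entered only from a 0-entry. Each traversal of it is therefore preceded by its own traversal of the long path, which is earlier and $m$ times as long. So on every run the penalty path has total weight at most $1/m$.

Let $T$ be the time at which $o$ is reached, and let $\beta=\mathbb E[\gamma^T]$, with $\gamma^\infty=0$. By Lemma 2(i), and allowing for the initial noise,
$$
\big\|\boldsymbol x(\pi,\boldsymbol p)-\big(\beta\boldsymbol b+(1-\beta)\boldsymbol g\big)\big\|\le2D/m .
$$

Suppose that $\boldsymbol p\in\mathcal P(r_1)$. A faithful policy reaches $o$ only after passing the gate, and failing the gate is absorbing. Hence $\beta\le\zeta$, and
$$
\rho(\boldsymbol x(\pi,\boldsymbol p))\ge\rho(\boldsymbol g)-LD(2/m+\zeta)\ge\tau
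$$
for large $m$. If instead $\boldsymbol p\notin\mathcal P(r_1)$, concavity and (8) give, for large $m$,
$$
\rho(\boldsymbol x(\pi,\boldsymbol p))\ge\min\{\rho(\boldsymbol g),\rho(\boldsymbol b)\}-2LD/m\ge\tau-kr_1\ge\tau-k\|\boldsymbol p-\hat{\boldsymbol p}\|_\infty .
$$

**Step 4: a stationary policy under which every cell leaks is not $(\tau',k')$-satisficing.** All selections in this step are at rate $1/m$, and unmentioned rows equal those of $\hat{\boldsymbol p}$. There are two cases.

*Case A: a 0-entry of the main cell leaks.* Nature selects the long path at $h$, the leaking entry at $h_0$, and $o$ at $h_2$. In the mixer it acts as in Lemma 2(ii). This kernel lies in $\mathcal P(1/m)$.

An attempt from $h$ has expected length at most $m^3+m^2+2m+2\le6m^3$. It reaches $o$ with probability at least $1/2$ and otherwise returns to $h$. The run is therefore absorbed at a fixed $o_j$ in expected time at most $12m^3+6nm$. By (6), the initial noise and (8),
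$$
\rho(\boldsymbol x(\pi,\boldsymbol p))\le\rho(\boldsymbol y_j)+LD\Big(\frac{13}m+\frac{6n}{m^3}\Big)<\tau'-\frac{k'}m
$$
for large $m$. This violates the guarantee $(\tau',k')$.

*Case B: a 1-entry of the main cell leaks.* Nature selects the gate at $h$, the leaking entry at $h_1$, and $h$ at $h_2$. It sets all slip probabilities to $r_2$. This kernel lies in $\mathcal P(r_2)$.

A *phase* begins at $h$, either at time zero or just after the penalty path. It ends on reaching the penalty path or the sink. Each attempt from $h$ within a phase has expected length at most $4m+3\le7m$. It ends the phase with probability at least $1/2$ and otherwise returns to $h$. A phase therefore has at most two attempts in expectation. Its expected length is at most $14m$, and it ends in the sink with probability at most $2\zeta$.

Phase $i\ge0$, if it occurs, begins at time at least $im^2$. By (7), the expected total weight of the steps outside the penalty path, including those in the sink, is at most
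$$
\sum_{i\ge0}\gamma^{im^2}\big(14m(1-\gamma)+2\zeta\big)\le\frac{28}m+4m^2\zeta .
$$
Since $m^2\zeta\to0$, adding the initial noise and using (8) gives
$$
\rho(\boldsymbol x(\pi,\boldsymbol p))\le\rho(\boldsymbol z)+LD\Big(\frac{29}m+4m^2\zeta\Big)<\tau'-k'r_2
$$
for large $m$. The guarantee is again violated.

**Step 5: conclusion.** Fix $m$ large enough for Steps 3 and 4. If $\Phi$ is satisfiable, Lemma 1(i) provides a stationary faithful policy, which is $(\tau,k)$-satisficing by Step 3. By Step 4, any stationary $(\tau',k')$-satisficing policy has a cell that does not leak. Lemma 1(ii) then recovers a satisfying assignment. This proves (a).

For (b), take any unsatisfiable $\Phi$. A faithful policy that uses the previous state still exists, whereas every cell leaks under every stationary policy. $\square$

*Proof of Theorem 2* (i) Choose a convex combination $\boldsymbol b=\sum_{j\in[n]}\lambda_j\boldsymbol y_j$ of points of $\mathcal X$ and $\delta>0$ such that $\rho(\boldsymbol b)\ge\tau+\delta$ and $\rho(\boldsymbol y_j)\le\tau'-3\delta$ for all $j$. Use the mixer alone, started at $o$ with a noise $\eta\in(0,1)$ satisfying $LD\eta\le\delta$. By Lemma 2(i), every faithful policy is $(\tau,0)$-satisficing.

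Take a rational $C\ge\max\{2,6nLD/\delta\}$, and put $\gamma_0=1-1/C$ and $c=\delta/(2C)$. For $\gamma\ge\gamma_0$, let $r=C(1-\gamma)\le1$. If every cell leaks, Lemma 2(ii) and (6) give $\boldsymbol p\in\mathcal P(r)$ with
$$
\rho(\boldsymbol x(\pi,\boldsymbol p))\le\tau'-3\delta+\frac{6nLD}{C}+LD\eta\le\tau'-\delta<\tau'-\frac{c}{1-\gamma}\,r .
$$
Step 5 above now applies.

(ii) Let $r=\|\boldsymbol p-\hat{\boldsymbol p}\|_\infty$. Each row of $\boldsymbol p$ puts probability at least $1-r$ on the successor prescribed by $\hat{\boldsymbol p}$. The runs under the two kernels can thus be coupled so that they differ by time $t$ with probability at most $tr$. By (1),
$$
\|\boldsymbol x(\pi,\boldsymbol p)-\boldsymbol x(\pi,\hat{\boldsymbol p})\|\le D\sum_{t\ge0}(1-\gamma)\gamma^t\,tr\le\frac{Dr}{1-\gamma},
$$
and the first claim follows because $\rho$ is $L$-Lipschitz.

If some policy meets $\tau$ under $\hat{\boldsymbol p}$, its occupancy measure is feasible in (4) for sufficiently large $\boldsymbol\kappa$. The output of SRIRL then meets $\tau$ under $\hat{\boldsymbol p}$. So does the output of BROIL, which maximizes $\rho(\boldsymbol x(\pi,\hat{\boldsymbol p}))$. $\square$

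### B.4 The Examples

*Proof of Proposition 1* Here $\rho$ is linear, so $\mathcal B$ is convex and $\Psi(\tau')=\tau'$. Theorem 1 therefore compares $r^\star$ with $(\tau-\tau')/k$, which is less than one. Substituting the definition of $r^\star$ gives the threshold. $\square$

*Proof of Proposition 2* We have $\rho(x)=-(1-\omega)|x|$. Both $1$ and $-1$ belong to $\mathcal B$, and their midpoint maximizes $\rho$. $\square$

*Proof of Proposition 3* If $\boldsymbol w_i^\top\boldsymbol x\le0$ for all $i$, then (3) gives
$$
\Lambda\,\bar{\boldsymbol w}^\top\boldsymbol x\le\rho(\boldsymbol x)\le\bar{\boldsymbol w}^\top\boldsymbol x . \tag{9}
$$
The left inequality gives $\bar{\boldsymbol w}^\top\boldsymbol y<\tau'/\Lambda$ on $\mathcal B$, and hence on its convex hull. The right inequality then gives $\Psi(\tau')\le\tau'/\Lambda$.

In the stated example, take any $t\in(-\tau'K/\Lambda,1]$. Since $1/K\le\varepsilon$, we have $\rho(-t\mathbf e_j)=-t\Lambda/K<\tau'$ for every $j$. The average of these $K$ points has performance $-t/K$. Letting $t$ decrease to $-\tau'K/\Lambda$ proves equality. $\square$

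*Proof of Corollary 1* Use the example of Proposition 3 with $\omega=0$ and $\varepsilon=1/K$. Then $\Lambda=K$ and $\rho(\boldsymbol x)=\min_jx_j$. Let the $K$ costs be the coordinates of $-\boldsymbol x_{s,a}$, so that the largest discounted cost is $-\rho(\boldsymbol x(\pi,\boldsymbol p))/(1-\gamma)$.

Theorem 2(i) applies with $\tau=-1/K$ and $\tau'=-1+\delta$. On an instance with a stationary $(\tau,0)$-satisficing policy, a policy with the stated additive error is $(\tau',0)$-satisficing, so finding one is NP-hard.

Conversely, suppose that the optimal value is $t/(1-\gamma)$. By (9), a robust optimal policy for the average cost has value at most $\min\{1,Kt\}/(1-\gamma)$. Finally, $\min\{1,Kt\}-t\le1-1/K$. $\square$

### B.5 History-Dependent Policies

We use the hardness of label cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

**Fact 2** *For each $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ and a polynomial-time map with the following property. It takes a Boolean formula $\Phi$ to a biregular bipartite multigraph $(U,V,E)$ with functions $\varphi_e:\Sigma\to\Sigma'$ for $e\in E$. Letters $\sigma_u\in\Sigma$ and $\sigma'_v\in\Sigma'$ satisfy the edge $e=(u,v)$ if $\varphi_e(\sigma_u)=\sigma'_v$. If $\Phi$ is satisfiable, some assignment of letters satisfies all edges. Otherwise, none satisfies more than a $\delta$-fraction.*

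For a vector $\boldsymbol c$ indexed by a finite set, let $\operatorname{avg}(\boldsymbol c)$ be the average of its entries. Let $R(\boldsymbol c)=-\rho(-\boldsymbol c)$, where the posterior is uniform on the standard basis vectors. By (3), $R$ is monotone, convex and positively homogeneous. For $\boldsymbol c\ge\boldsymbol0$ we have $R(\boldsymbol c)\le\Lambda\operatorname{avg}(\boldsymbol c)$, with equality if at most an $\varepsilon$-fraction of the entries are nonzero.

**Lemma 3** *Fix integers $m,Q\ge2$. From $\Phi$ one can compute in polynomial time nonnegative vectors $\boldsymbol c_{u,\sigma}$ of average one, for $u\in U$ and $\sigma\in\Sigma$, with the following properties.*

*(i) If $\Phi$ is satisfiable, there are letters $(\sigma_u)$ such that all $\boldsymbol c_{u,\sigma_u}$ vanish outside a common $1/Q$-fraction of the coordinates.*

*(ii) Otherwise, for all letters $(\sigma_u)$, the vector $\bar{\boldsymbol c}=|U|^{-1}\sum_u\boldsymbol c_{u,\sigma_u}$ satisfies $R(\bar{\boldsymbol c})\le1+1/m$.*

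*Proof of Lemma 3* Apply Fact 2 with $\delta=1/(Q\Lambda^2m^2)$. The coordinates are the pairs $(v,\chi)$ with $v\in V$ and $\chi:\Sigma'\to[Q]$. Let $\Delta$ be the degree on the side $V$, and put
$$
c_{u,\sigma}(v,\chi)=\frac{Q|U|}{\Delta}\cdot\#\{e=(u,v)\in E:\chi(\varphi_e(\sigma))=1\}.
$$
Biregularity makes the average equal to one. For an assignment satisfying all edges, the chosen vectors vanish unless $\chi(\sigma'_v)=1$. This proves (i).

For (ii), let $P_v$ be the distribution of $\varphi_e(\sigma_u)$ over a uniformly random edge $e=(u,v)$ at $v$. Then
$$
\bar c(v,\chi)=Q\sum_{\sigma'\in\Sigma'}P_v(\sigma')\,\mathbf 1[\chi(\sigma')=1].
$$
For a uniformly random $\chi$, the indicators are independent with mean $1/Q$. The entries of $\bar{\boldsymbol c}$ therefore have mean one and variance
$$
(Q-1)\,\mathbb E_v\sum_{\sigma'}P_v(\sigma')^2\le Q\,\mathbb E_v\max_{\sigma'}P_v(\sigma')\le Q\delta .
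$$
The last step holds because assigning each $v$ its most likely letter satisfies a fraction $\mathbb E_v\max_{\sigma'}P_v(\sigma')$ of the edges. By (3) and the Cauchy–Schwarz inequality, $R(\bar{\boldsymbol c})\le1+\Lambda\sqrt{Q\delta}=1+1/m$. $\square$

*Proof of Theorem 3* (i) By (9), the promised policy has $\bar{\boldsymbol w}^\top\boldsymbol x\ge-1$ on $\mathcal P$. Fact 1 yields a policy with $\bar{\boldsymbol w}^\top\boldsymbol x\ge-\alpha/\Lambda$ on $\mathcal P$. By (9) again, its performance is at least $-\alpha$.

(ii) **Step 1: the instance.** Fix a large integer $m$ and let $Q=\lceil m/\varepsilon\rceil$. Given formulas $\Phi_1,\dots,\Phi_m$, apply Lemma 3 to each, obtaining vertex sets $U_1,\dots,U_m$. Regard all the resulting vectors as indexed by the product of the $m$ coordinate sets, each depending only on its own factor. This preserves averages, support fractions and $R$. The product has polynomial size $K$. Let the posterior be uniform on $\mathbf e_1,\dots,\mathbf e_K$.

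*Ring $j$* has one selector, labelled $\boldsymbol0$, for each $u\in U_j$, and these are arranged in a cycle. For each $\sigma\in\Sigma$, the selector of $u$ has an option that begins a path of $m^2$ states labelled $-\boldsymbol c_{u,\sigma}$. This path leads to the next selector. The instance starts with noise $1/m$ at a root labelled $\boldsymbol0$, where action $j$ leads to the first selector of ring $j$. Put $1-\gamma=1/(m^3\max_j|U_j|)$.

**Step 2: the ring of an unsatisfiable formula is safe.** Suppose that $\Phi_j$ is unsatisfiable and the agent always takes action $j$. Fix any kernel and any run from the root. Divide its time in the ring into laps $i=0,1,\dots$, the last of which may be unfinished. Let $\theta_i$ be the weight of the first step of lap $i$.

Coordinatewise, lap $i$ contributes at most $\theta_im^2|U_j|\,\bar{\boldsymbol c}^{(i)}$ to the weighted sum of negated labels. Here $\bar{\boldsymbol c}^{(i)}$ is as in Lemma 3(ii) for the letters of that lap, completed arbitrarily if necessary.

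For $i\ge1$, lap $i-1$ has at least $m^2|U_j|$ steps, each of weight at least $\theta_i$. Also $\theta_0m^2|U_j|\le1/m$. Hence $\sum_i\theta_im^2|U_j|\le1+1/m$. Using the properties of $R$, taking expectations and adding the initial noise, we obtain
$$
-\rho(\boldsymbol x(\pi,\boldsymbol p))\le\mu_m:=(1+1/m)^2+\Lambda/m\qquad\forall\boldsymbol p\in\mathcal P .
$$

**Step 3: the other rings are unsafe.** Suppose that every $\Phi_i$ with $i\ne j$ is satisfiable. Let $\pi$ be any policy that takes action $j$ at the root with probability at most $1/m$. In each ring $i\ne j$, nature selects the letters of Lemma 3(i) at rate $1/m$.

Consider a run that begins at a selector of such a ring. Its stay at a selector after $l$ completed paths begins at time at least $lm^2$ and has expected length $m$. By (7), the selectors have expected total weight at most $2/m$.

Let $\boldsymbol c$ be the contribution to $-\boldsymbol x(\pi,\boldsymbol p)$ of the runs that start at the root and enter a ring other than $j$. Then
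$$
\boldsymbol0\le\boldsymbol c\le-\boldsymbol x(\pi,\boldsymbol p),\qquad
\operatorname{avg}(\boldsymbol c)\ge\gamma(1-1/m)^2(1-2/m)\ge1-5/m .
$$
Moreover, at most a fraction $m/Q\le\varepsilon$ of the entries of $\boldsymbol c$ are nonzero. Hence $-\rho(\boldsymbol x(\pi,\boldsymbol p))\ge\Lambda(1-5/m)$ for this kernel, which lies in $\mathcal P(1/m)$.

**Step 4: deciding satisfiability.** Divide all labels by $\mu_m$, and fix $m$ so large that $\Lambda(1-5/m)/\mu_m>\alpha+k'/m$. Steps 2 and 3 then show the following.

> (∗) If $\Phi_j$ is the only unsatisfiable formula, the instance has a stationary $(-1,0)$-satisficing policy, and every $(-\alpha,k')$-satisficing policy takes action $j$ at the root with probability greater than $1/m$.

Suppose that an algorithm as in (ii) exists. Given any formulas $\Xi_1,\dots,\Xi_m$, put $\Phi_j=\bigvee_{i\ne j}\Xi_i$ and run the algorithm on the resulting instance for its polynomial time bound. Choose an action $j$ to which the output gives probability at most $1/m$ at the root. If there is no valid output, choose any $j$.

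The formula $\Xi_j$ cannot be the only satisfiable one among the $\Xi_i$. If it were, $\Phi_j$ would be the only unsatisfiable one among the $\Phi_i$, so the algorithm would succeed and its output would contradict (∗). We may therefore delete $\Xi_j$ without changing whether the list contains a satisfiable formula.

To decide whether a formula is satisfiable, maintain a list of its restrictions, starting with the formula itself. For each variable in turn, replace every member by its two restrictions. Then apply the deletion rule to groups of $m$ members until fewer than $m$ remain. The list never exceeds $2m$ members, and at the end all of them are constants. This decides satisfiability in polynomial time, so P = NP. $\square$
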